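\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\MFG}{MFG}
\DeclareMathOperator{\Lim}{Lim}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathcal P}
\newcommand{\diff}{\,\mathrm d}
\numberwithin{equation}{section}
\setlist[enumerate,1]{label={\textnormal{(\alph*)}}}

\begin{document}

\title{Non-uniqueness and herding in first-order optimal-exit mean field games with nonseparable speed laws}
\author{Claude}
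\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study first-order mean field games in which agents wish to reach a target set and their maximal speed is a function $K(\mu,x)$ of their distribution $\mu$ and their position $x\in\R^d$, $d\ge2$. The function $K$ is continuous, bounded, bounded away from zero, and locally Lipschitz in $x$ uniformly in $\mu$. We ask whether a congestion-avoidance assumption on $K$ can give uniqueness of equilibria in all domains. If $K$ is the product of a function of $\mu$ and a function of $x$, and there is no exit cost, the interaction is only a change of time. For every other $K$, we prove that any nonempty finite set of probability measures on two given exits (on finitely many, if $d\ge3$) is exactly the set of limit distributions of equilibria, for some bounded Lipschitz domain and some smooth initial density. For instance, crowd-averse agents can be made to leave all through one exit or all through the other, with no equilibrium using both. The multiplicity is not due to ties and persists under perturbations. The domains depend on $K$ and consist of thin corridors, across whose walls agents interact. We also give examples of non-uniqueness without walls for some convolution laws.

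\medskip
\noindent\textbf{2020 Mathematics Subject Classification.} 49N80, 91A16, 93C15.

\medskip
\noindent\textbf{Keywords.} Mean field games, Lagrangian equilibria, crowd motion, non-uniqueness, limit distributions.
\end{abstract}

\section{Introduction}

Mean field games (MFGs), which originate in the works of Lasry and Lions \cite{LL} and of Huang, Malham\'e, and Caines \cite{HMC}, describe Nash equilibria of large populations of small agents. One of the principles of the theory is that aversion to crowds leads to uniqueness. Its usual form is the monotonicity condition of \cite{LL}, which bears on the interaction alone and remains effective when agents are confined to a domain \cite{CC}. Accordingly, the standard examples with several equilibria involve agents who wish to imitate one another \cite{BF,HL}.

This paper concerns a model of crowd motion proposed by Mazanti and Santambrogio \cite{MS} and developed in \cite{DM,SM1,SM2,M}. Agents move in a set $X$ and minimize the time needed to reach a target set $\Gamma$, possibly increased by an exit cost $g$. Congestion does not appear in the cost. It acts through the constraint
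\[
|\dot\gamma(t)|\le K(m_t,\gamma(t))
\]
on the trajectory $\gamma$ of an agent, where $m_t$ is the distribution of the crowd. The main example is
\begin{equation}\label{eq:conv}
K(\mu,x)=\kappa\Bigl(\int\chi(x-y)\eta(y)\diff\mu(y)\Bigr),
\end{equation}
with a kernel $\chi$, a cut-off function $\eta$, and a positive nonincreasing function $\kappa$.

In \cite{M}, Mazanti proves that equilibria exist, that $m_t$ has a limit $m_\infty$ as $t\to+\infty$, and that the set $\Lim(m_0)$ of all such limits is compact and depends upper semicontinuously on the initial distribution $m_0$. The examples of non-uniqueness given there have no interaction: some mass is placed at equal distance from two exits. Whether suitable congestion-avoidance assumptions give uniqueness is left open in \cite[Remark~5.3]{M}.

We answer this question for assumptions which, like monotonicity, bear on the interaction alone. Let $d\ge2$ and let $K$ satisfy on $\R^d$ the hypotheses of the existence theory, recalled as (H1)--(H2) below. Call $K$ \emph{separable} if $K(\mu,x)=K_1(\mu)K_2(x)$. A separable law does not describe congestion, since the crowd changes the speed by the same factor everywhere.

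Our main result, Theorem~\ref{thm:main}, applies to every other law. Fix two exits, or finitely many if $d\ge3$, and a nonempty finite set $\mathcal F$ of probability measures on them. Then there are a bounded Lipschitz domain and a smooth initial density for which
\[
\Lim(m_0)=\mathcal F,
\]
and in no equilibrium is a positive mass of agents indifferent between two exits. For $\mathcal F=\{\delta_a,\delta_b\}$, this is complete herding: the whole crowd uses $a$, or the whole crowd uses $b$. The theorem applies, for instance, when $1/K=1+\varepsilon\,\chi*\mu$ with $\chi$ Gaussian, although the time needed per unit length is then strictly monotone in the sense of \cite{LL} and $\varepsilon>0$ may be arbitrarily small.

It follows that, without exit costs, the limit distribution is unique in the absence of ties in every bounded Lipschitz domain if and only if $K$ is separable (Theorem~\ref{thm:dich}). The domains we construct depend on $K$ and are made of thin winding corridors. As in \eqref{eq:conv}, the interaction is not screened by walls. Walls are not the only source of non-uniqueness, however. Proposition~\ref{prop:free} gives two equilibria in the whole space for laws \eqref{eq:conv} with $\eta=1$ and a nonconstant even $\mathcal C^1$ kernel, using either a small exit cost or a corner of $\kappa$.

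The proof exploits the fact that congestion delays agents, and that a delay is a form of memory. A small set of agents is delayed by an amount which records the choices of some leaders. Repeated encounters with another set amplify this delay, however weak the interaction. The delayed agents then act as a traffic light which favors one corridor over the others, and every part of the crowd, including the leaders, meets such a light.

Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:model} recalls the model and relates our results to the literature. Section~\ref{sec:prelim} carries out the above construction in a finite game and realizes that game in a domain. The main results are stated and proved in Section~\ref{sec:main}.

\section{Notation and definitions}\label{sec:notation}

We write $\R_+=[0,+\infty)$. For a Polish space $X$, $\PP(X)$ is the set of Borel probability measures on $X$ with the topology of weak convergence. If $X\subset\R^d$ is closed, we regard $\PP(X)$ as a subset of $\PP(\R^d)$. The space $\mathcal C_X$ of continuous curves $\R_+\to X$ carries the topology of locally uniform convergence. We set $e_t(\gamma)=\gamma(t)$ and, when the limit exists, $e_\infty(\gamma)=\lim_{t\to+\infty}\gamma(t)$. Pushforwards are denoted by $\#$, open balls by $B(x,r)$, and the Lebesgue measure of $U\subset\R$ by $|U|$.

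A \emph{room} is the closure of a nonempty, bounded, connected, open subset of $\R^d$ with Lipschitz boundary, endowed with the Euclidean distance. A room is \emph{quasiconvex}: there is $D>0$ such that any two of its points $x,x'$ are joined inside it by a curve of length at most $D|x-x'|$.

\section{The model}\label{sec:model}

\subsection{Description of the model}

Let $X\subset\R^d$ be closed, $\Gamma\subset X$ be nonempty and closed, $K\colon\PP(\R^d)\times\R^d\to\R_+$, $g\colon\Gamma\to\R_+$, and $m_0\in\PP(X)$. Given $Q\in\PP(\mathcal C_X)$, put $m_t={e_t}_\#Q$. A Lipschitz curve $\gamma\in\mathcal C_X$ is \emph{admissible} for $Q$ if $|\dot\gamma(t)|\le K(m_t,\gamma(t))$ for almost every $t$. Its cost is $\tau(\gamma)+g(\gamma(\tau(\gamma)))$, where $\tau(\gamma)$ is the first time at which it meets $\Gamma$, and is infinite if there is no such time. An admissible curve is an \emph{optimal trajectory} if it has the least cost among admissible curves with the same starting point and is constant after $\tau(\gamma)$.

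\begin{definition}
An \emph{equilibrium} of $\MFG(X,\Gamma,K,g,m_0)$ is a measure $Q\in\PP(\mathcal C_X)$ with ${e_0}_\#Q=m_0$ which is concentrated on optimal trajectories for $Q$. We set
\[
\Lim(m_0)=\{{e_\infty}_\#Q\mid Q\text{ is an equilibrium}\}\subset\PP(\Gamma).
\]
An equilibrium is \emph{tie-free} if, for $m_0$-almost every $x$, all optimal trajectories starting at $x$ end at the same point.
\end{definition}

\subsection{Main assumptions and their consequences}

We call $K$ a \emph{speed law} if it satisfies the following hypotheses, which are (H8) and (H9) in \cite{M}.
\begin{enumerate}[label=(H\arabic*)]
\item $K$ is continuous, with values in an interval $[K_{\min},K_{\max}]\subset(0,+\infty)$.
\item On every bounded set, $K(\mu,\cdot)$ is Lipschitz continuous, uniformly in $\mu$.
\end{enumerate}
An exit cost $g$ is \emph{compatible} with $K$ if it has a Lipschitz constant smaller than $1/K_{\max}$. We use the following result from \cite[Proposition~4.3 and Theorem~5.2]{M}.

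\begin{proposition}\label{prop:exist}
Let $X$ be a closed quasiconvex subset of a Euclidean space, $\Gamma\subset X$ be nonempty and closed, $K$ be a speed law, and $g$ be compatible with $K$. For every $Q\in\PP(\mathcal C_X)$, an optimal trajectory starts from each point of $X$. For every $m_0\in\PP(X)$, the game $\MFG(X,\Gamma,K,g,m_0)$ has an equilibrium.
\end{proposition}

\begin{remark}\label{rem:nonsep}
Formula \eqref{eq:conv} defines a speed law if $\kappa>0$ is Lipschitz, $\chi\ge0$ is bounded and Lipschitz, and $\eta\ge0$ is bounded and continuous \cite[Proposition~3.8]{M}. Suppose also that $\chi$ vanishes at infinity. Then $K(\mu,x)\to\kappa(0)$ as $|x|\to+\infty$ for every $\mu$, so $K(\mu,x)=K_1(\mu)K_2(x)$ forces $K_1$ to be constant. Such a law is therefore nonseparable as soon as it depends on $\mu$.
\end{remark}

\subsection{Comparison to other works}

Our setting is that of \cite{M}, restricted to subsets of Euclidean spaces. It includes games with state constraints, as in \cite{MS,SM2}. The examples in \cite[Remark~7.1]{MS} and \cite[Remarks~5.3 and~5.13]{M} have constant $K$, and their equilibria form a convex set. We are not aware of an earlier example with two tie-free equilibria having different limits, nor of an earlier classification of speed laws with respect to uniqueness. For a related game with free final time, in which agents interact through the cost, uniqueness is listed as open in \cite{MPS}. We do not treat that game. Multiple equilibria have been exhibited in particular dynamic traffic networks, for instance by Iryo \cite{I}, in models with a different congestion mechanism.

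The form of our main statement is inspired by Mas-Colell's theorem on the possible sets of equilibrium prices of an exchange economy \cite{MC}. There, the preferences are constructed. Here, the behavior of the agents is given and only the room and the initial distribution are chosen. Three ideas in the proof have familiar sources. Building a game out of arithmetic gadgets is standard in the complexity theory of Nash equilibria \cite{DGP}. Our leaders play a threshold game in the manner of Granovetter \cite{G}. Lengthening a curve by small zigzags is the one-dimensional case of Nash's method \cite{N}.

\section{Preliminary results}\label{sec:prelim}

A long corridor folded inside a small ball keeps an agent near one point for a long time, compared with which the trip to the next ball is instantaneous. We first study the finite game that results from this idealization.

\subsection{Properties of itinerary games}

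A \emph{letter} is a pair $(w,L)$ made of a \emph{site} $w\in\R^d$ and a \emph{length} $L>0$. A \emph{word} is a nonempty finite sequence of letters.

\begin{definition}
An \emph{itinerary game} consists of a finite set $I$ of \emph{groups}, with masses $\alpha_i>0$ of sum $1$, and of disjoint nonempty finite sets $\mathcal L_i$ of \emph{lanes}, $i\in I$. Each lane $\ell$ has a word $(w_{\ell,1},L_{\ell,1})\cdots(w_{\ell,r_\ell},L_{\ell,r_\ell})$ and a \emph{door} $a_\ell\in\R^d$. A \emph{profile} is a family $p=(p_\ell)$ of nonnegative numbers with $\sum_{\ell\in\mathcal L_i}p_\ell=\alpha_i$ for every $i$.
\end{definition}

Each lane carries one \emph{walker}, of mass $p_\ell$, which moves even if $p_\ell=0$. Suppose that the speed at site $w$ and time $t$ is $f(t,w)$, where $f$ is measurable with values in $[c,C]\subset(0,+\infty)$. The \emph{event times} of the walker are defined by $t_{\ell,0}=0$ and
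\begin{equation}\label{eq:events}
\int_{t_{\ell,r-1}}^{t_{\ell,r}}f(t,w_{\ell,r})\diff t=L_{\ell,r},\qquad 1\le r\le r_\ell.
\end{equation}
Its \emph{exit time} is $\tau_\ell=t_{\ell,r_\ell}$. Its position $w_\ell(t)$ is $w_{\ell,r}$ on $[t_{\ell,r-1},t_{\ell,r})$ and $a_\ell$ for $t\ge\tau_\ell$. The motion associated with a profile is defined by \eqref{eq:events} and
\begin{equation}\label{eq:field}
f(t,w)=K\Bigl(\sum_\ell p_\ell\delta_{w_\ell(t)},w\Bigr)\quad\text{for almost every }t.
\end{equation}
Speeds are constant between consecutive events, so this motion exists and is unique. A lane is \emph{fastest} if it minimizes the exit time within its group. A profile is an \emph{equilibrium} if $p_\ell>0$ only for fastest lanes. It is a \emph{strict equilibrium} if, moreover, each group has only one fastest lane.

\begin{remark}\label{rem:fifo}
Suppose that two walkers begin the same letter $(w,L)$ at times $t<t'$ and finish it at times $\bar t,\bar t'$. Then $\int_t^{t'}f(\cdot,w)=\int_{\bar t}^{\bar t'}f(\cdot,w)$, so that $0<\bar t'-\bar t\le(C/c)(t'-t)$. In particular, walkers who follow the same word keep their strict order.
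\end{remark}

The goal of this subsection is the following result.

\begin{proposition}\label{prop:itin}
Let $K$ be a nonseparable speed law, $n\ge1$, and $\nu_0,\dots,\nu_n\in\PP(\R^d)$ have finite supports. There is an itinerary game, whose lanes have labels in $\{0,\dots,n\}$, with the following properties.
\begin{enumerate}
\item Each group $i$ has lanes with each label $j$. These lanes have a common door $a_{i,j}$, and $\sum_i\alpha_i\delta_{a_{i,j}}=\nu_j$.
\item In every equilibrium, all fastest lanes of all groups have the same label.
\item Every label occurs in this way in some strict equilibrium.
\end{enumerate}
Properties \textup{(b)} and \textup{(c)} remain true if the doors are moved arbitrarily.
\end{proposition}

Fix $z\in\R^d$ and set $k(\mu,w)=K(\mu,w)/K(\mu,z)$. Replacing $K$ by $k$ in \eqref{eq:field} reparametrizes time and preserves the order of all events. We thus use $k$ in the rest of this subsection, so that \emph{the speed at $z$ is always $1$}. Nonseparability is used only through the next lemma.

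\begin{lemma}\label{lem:base}
There are a finitely supported $\bar\mu\in\PP(\R^d)$ and points $x,y\ne z$, possibly equal, such that $x,y,z$ are atoms of $\bar\mu$ and the continuous function
\[
\Phi(\theta)=k\bigl(\bar\mu+\theta(\delta_y-\delta_z),x\bigr),\qquad 0\le\theta\le\bar\mu(\{z\}),
\]
satisfies $\Phi(\theta)\ne\Phi(0)$ for arbitrarily small values of $\theta>0$.
\end{lemma}

\begin{proof}
Since $K$ is nonseparable, $k(\cdot,x)$ is nonconstant for some $x\neq z$. Finitely supported measures are dense, so there is a finite set $S$ containing $x$ and $z$ such that $k(\cdot,x)$ is nonconstant on the relative interior of the simplex $\PP(S)$. Any two points of this interior are joined inside it by finitely many segments with directions $\delta_y-\delta_z$, $y\in S\setminus\{z\}$. On one such segment, oriented by $\delta_y-\delta_z$, the function is nonconstant. Take for $\bar\mu$ the last point of the largest initial part of that segment on which it is constant.
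\end{proof}

Let $S$ be the support of $\bar\mu$. We call a mass $\theta$ \emph{detectable} if $\Phi(\theta)\ne\Phi(0)$, and we write
\[
\bar\mu[\theta]=\bar\mu-\theta(\delta_x-\delta_z).
\]
This is the distribution which becomes $\bar\mu$ when a mass $\theta$ moves from $z$ to $x$.

We build the game with the following conventions. The population is the interval $P=[0,1)$, and the subsets of $P$ that we choose are finite unions of half-open intervals. Each individual receives finitely many lanes. Only finitely many subsets will be used, and the groups will be the atoms of the partition they generate. Until then, a profile is a measurable choice of a lane by each individual. The \emph{walkers of} $U\subset P$ are the walkers of all lanes of all its individuals. Their total mass is $|U|$, whatever the profile.

Words are built in \emph{stages}. Between two stages, every word ends with a letter of provisional length $+\infty$. We say that the walker \emph{rests} at the site of this letter, and we call the time at which it begins this letter its \emph{clock}. Clocks depend on the profile, but they are uniformly bounded because speeds are bounded below. To \emph{send $U$ through a word} means to give one common finite length to the last letters of its walkers, and to append that word followed by $(z,+\infty)$. To \emph{move $U$ to $w$} means to do the same, appending only $(w,+\infty)$.

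These finite \emph{waiting lengths} are always taken so large that, for every profile, no walker leaves before all earlier stages are over. A stage therefore has no effect on the previous ones. A walker resting at $z$ leaves at its clock plus its waiting length.

Finally, suppose that $Z\subset P$ rests at $z$ and that $\mu\in\PP(S)$ satisfies $\mu(\{z\})\ge|Z|$. By partitioning $P\setminus Z$ and moving the pieces, we can make the distribution of the population equal to $\mu$ without changing the clocks of $Z$. We call this \emph{arranging $\mu$ around $Z$}.

In the next two lemmas, $\sigma$ is any function of the profile with values in $[-1,1]$. We say that $U$ \emph{carries} $(A,T)\in\R\times\R_+$ if it rests at $z$ and there is a constant $c$ such that, for every profile, all clocks of $U$ are within $T$ of $A\sigma+c$.

\begin{lemma}\label{lem:gate}
Suppose that the distribution is $\bar\mu[|U|]$, that the disjoint sets $U$ and $V$ carry $(A_U,T)$ and $(A_V,T)$, and that $|V|$ is detectable. There is a stage, involving only $U$ and $V$, after which they carry $(A_U',CT)$ and $(A_V',CT)$, where, at our choice,
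\begin{align}
A_U'&=A_U+(q-1)(A_U-A_V), & A_U'-A_V'&=\zeta(A_U-A_V),\label{eq:gate1}\\
\text{or}\qquad A_U'&=A_U+(1-q)\zeta^{-1}(A_U-A_V), & A_U'-A_V'&=\zeta^{-1}(A_U-A_V).\label{eq:gate2}
\end{align}
Here $q\ne1$ and $\zeta>0$ depend only on $|U|$ and $|V|$, and $C$ depends only on $K_{\max}/K_{\min}$.
\end{lemma}

\begin{proof}
Send $U$ through $(x,L)$ and $V$ through $(y,L')$. While $U$ is at $x$, its speed is $u_0=\Phi(0)$ if $V$ is at $z$ and $u_1=\Phi(|V|)$ if $V$ is at $y$. While $V$ is at $y$, its speed is a constant $v_0$ if $U$ is at $z$ and a constant $v_1$ if $U$ is at $x$. Put $q=u_0/u_1\ne1$ and $\zeta=qv_1/v_0$.

Let $t_U,t_U'$ be the times at which some walker of $U$ leaves $z$ and returns to it, and define $t_V,t_V'$ similarly. By Remark~\ref{rem:fifo}, all walkers of the same set make the same transition within $O(T)$ of these times. We write $\equiv$ for equality up to a constant independent of the profile and an error $O(T)$.

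Taking the waiting length of $V$, then $L$, then $L'$ large enough, we can ensure for every profile that $U$ leaves, $V$ leaves, $U$ returns, and $V$ returns, in this order. Then \eqref{eq:events} gives
\[
u_0(t_V-t_U)+u_1(t_U'-t_V)\equiv0,\qquad v_1(t_U'-t_V)+v_0(t_V'-t_U')\equiv0.
\]
Hence $t_U'-t_V\equiv q(t_U-t_V)$ and $t_U'-t_V'\equiv\zeta(t_U-t_V)$. Since $t_U\equiv A_U\sigma$ and $t_V\equiv A_V\sigma$, this is \eqref{eq:gate1}.

We can ensure instead that $V$ leaves, $U$ leaves, $V$ returns, and $U$ returns. Then
\[
v_0(t_U-t_V)+v_1(t_V'-t_U)\equiv0,\qquad u_1(t_V'-t_U)+u_0(t_U'-t_V')\equiv0.
\]
Hence $t_U'-t_V'\equiv\zeta^{-1}(t_U-t_V)$ and $t_U'-t_U\equiv(1-q)(t_U'-t_V')$, which is \eqref{eq:gate2}.
\end{proof}

We use this lemma in two ways. If $A_U=0$, then \eqref{eq:gate1} \emph{copies $V$ to $U$}: it gives $A_U'=(1-q)A_V$ and $A_V'=(1-q+\zeta)A_V$. If $A_V=0$, we \emph{amplify $U$ with $V$} by applying $J$ times either \eqref{eq:gate1}, when $\zeta\ge1$, or \eqref{eq:gate2}, when $\zeta<1$. The error becomes $C^JT$, and $A_U$ is multiplied, respectively, by
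\begin{equation}\label{eq:gain}
F_J=1+(q-1)\sum_{r=0}^{J-1}\zeta^r\qquad\text{or}\qquad F_J=1+(1-q)\sum_{r=1}^{J}\zeta^{-r}.
\end{equation}
In both cases $|F_J|\to+\infty$. The new coefficient of $V$ is $(F_J-\zeta^{\pm J})A_U$, which is $O(|F_JA_U|)$ as $J\to+\infty$.

Fix from now on a detectable mass $M$ with $4M<\min(\bar\mu(\{x\}),\bar\mu(\{z\}))$. The next lemma uses a set of mass $M$ as a traffic light for a much lighter set.

\begin{lemma}\label{lem:test}
For every $h\in(0,1)$ there are $M_B\in(0,M]$ and $\delta>0$ with the following property. Suppose that the distribution is $\bar\mu$ and that a set $G$ of mass $M$ carries $(A,\delta|A|)$, with $A\ne0$. Let $B$ be a set of mass at most $M_B$, disjoint from $G$, which is a finite disjoint union of sets carrying $(0,\delta|A|)$. Let $(I_j)$ be a finite family of compact subintervals of $[-1,1]$ at mutual distances greater than $h$, and assign to each walker of $B$ one of the indices $j$, its class.

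Then there is a stage in which all walkers of $G$ receive the same word, the walkers of $B$ receive words depending only on their class, and after which the following holds. Whenever $\sigma\in I_j$, every walker of $B$ of class $j$ has a strictly smaller clock than every walker of $B$ of another class.
\end{lemma}

\begin{proof}
Changing the signs of $\sigma$ and of the intervals if needed, we assume $A>0$, and we measure times and lengths in units of $A$. Choose the waiting lengths and the origin of time so that the walkers of $B$ start within $\delta$ of time $0$, and those of $G$ within $\delta$ of time $\sigma$.

Consider first the ideal situation in which $\delta=0$ and speeds are computed as if $B$ stayed at $z$. The speed at $x$ is then $\Phi(0)$ when $G$ is at $z$ and $\Phi(M)$ when $G$ is at $y$. Call these two values $v_-<v_+$. Let $w_\pm\in\{y,z\}$ be the corresponding sites of $G$, and $u_\pm$ the speeds of $G$ at these sites. Write $I_j=[\sigma_j^-,\sigma_j^+]$. Send $G$ through
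\[
(w_-,3u_-)\,(w_+,hu_+)\,(w_-,3u_-),
\]
and the walkers of class $j$ through
\[
(z,3+\sigma_j^-)\,\bigl(x,v_-(\sigma_j^+-\sigma_j^-+h)\bigr)\,(z,2-\sigma_j^+).
\]
During $[2,4+h]$, the speed at $x$ equals $v_+$ on $[3+\sigma,3+\sigma+h]$ and $v_-$ elsewhere. At speed $v_-$, class $j$ would be at $x$ during $[3+\sigma_j^-,3+\sigma_j^++h]$ and would finish at time $5+h$. If $\sigma\in I_j$, the fast interval is contained in this window and is disjoint from the windows of the other classes. The other classes therefore finish at time $5+h$, and class $j$ finishes at least $h(1-v_-/v_+)$ earlier.

In the actual motion, the displacement of $B$ changes speeds by at most $\omega(M_B)$, where $\omega$ is a modulus of continuity of $k$ on $\PP(S)\times S$. By Remark~\ref{rem:fifo}, each of the four transitions of $G$ takes place within an interval of length $O(\delta)$. Outside these intervals, all of $G$ is at one site. Applying \eqref{eq:events} to its leading walker, letter by letter, we see that the transitions occur within $O(\delta+\omega(M_B))$ of their ideal times. Hence the speed at $x$ differs from the ideal one by $O(\delta+\omega(M_B))$ in $L^1(0,7)$. By \eqref{eq:events} again, the finishing times of the walkers of $B$ differ from the ideal ones by $O(\delta+\omega(M_B))$. All implied constants depend only on $K_{\max}/K_{\min}$, so it suffices to take $\delta$ and $M_B$ small.
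\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:itin}]
Let $M_B$ and $\delta$ be given by Lemma~\ref{lem:test} for $h=1/(4n)$.

\medskip\noindent\emph{Step 1: Leaders and memory.} Let $\theta_n$ maximize $|1/\Phi-1/\Phi(0)|$ on $[0,M_B]$. By Lemma~\ref{lem:base}, the number $A_0=1/\Phi(\theta_n)-1/\Phi(0)$ is nonzero. The function
\[
\Sigma(\theta)=\frac1{A_0}\Bigl(\frac1{\Phi(\theta)}-\frac1{\Phi(0)}\Bigr)
\]
maps $[0,\theta_n]$ continuously into $[-1,1]$, with $\Sigma(0)=0$ and $\Sigma(\theta_n)=1$. Choose $0=\theta_0<\theta_1<\dots<\theta_n$ with $\Sigma(\theta_s)=s/n$, and set $\Lambda_s=[\theta_{s-1},\theta_s)$ for $1\le s\le n$.

The individuals of these sets are the \emph{leaders}. A leader has lanes indexed by pairs $(b,j)$, where $b\in\{0,1\}$ is a \emph{vote} and $j\in\{0,\dots,n\}$ is the label. Every other individual has one lane for each label. Given a profile, let $\theta$ be the mass of the leaders who vote $1$, and set $\sigma=\Sigma(\theta)$.

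Let $R=n+\lceil1/M_B\rceil+1$, and choose a detectable mass $M_C\le M_B/(2R)$. Take disjoint sets $C_1,D_1,\dots,C_R,D_R$ of mass $M_C$ containing no leaders, and call their union $H$.

Initially everybody rests at $z$ with clock $0$. Arrange $\bar\mu[M_C]$ around $H$ and the leaders. Move to $y$ the walkers of the lanes with vote $1$. Then, in $R$ successive stages, send each $C_r$ through $(x,1)$. While $C_r$ is at $x$, the distribution is $\bar\mu+\theta(\delta_y-\delta_z)$, so this takes the time $1/\Phi(\theta)=1/\Phi(0)+A_0\sigma$. Finally, move the leaders back to $z$. Now every $C_r$ carries $(A_0,0)$ and every $D_r$ carries $(0,0)$.

\medskip\noindent\emph{Step 2: The rounds.} We apply Lemma~\ref{lem:test} successively to $R$ sets $B_1,\dots,B_R$ of mass at most $M_B$. For $s\le n$, we take $B_s=\Lambda_s$. The class of a walker is then its vote, and the intervals for the votes $0$ and $1$ are $[-1,(s-\frac12)/n]$ and $[s/n,1]$. The sets $B_{n+1},\dots,B_{R-1}$ form a partition of $P\setminus H$, and $B_R=H$. For these sets, the class of a walker is its label, and the intervals are
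\[
I_j=\bigl[(j-\tfrac12)/n,\ j/n\bigr],\qquad 0\le j\le n.
\]

We must produce the hypotheses of the lemma at round $r$. The sets $C_r$ and $D_r$ have not been touched since Step~1. Choose disjoint sets $G,G'$ of mass $M$ outside $B_r\cup H$, and let $Z=G\cup G'\cup B_r\cup H$, so that $|Z|\le4M$. Move $Z\setminus H$ to $z$, where $H$ already rests. Let $T$ bound all clocks at this point, for all profiles. Then perform the following operations.
\begin{enumerate}[label=(\roman*)]
\item Arrange $\bar\mu[M_C]$ around $Z$ and amplify $C_r$ with $D_r$. The set $C_r$ now carries $(A,0)$, where $|A|\ge T$ can be made as large as we wish.
\item Arrange $\bar\mu[M]$ around $Z$ and copy $C_r$ to $G$. The set $G$ now carries $((1-q)A,CT)$, where $q=\Phi(0)/\Phi(M_C)\ne1$.
\item Amplify $G$ with $G'$, using $J$ stages. The set $G$ now carries $(F_J(1-q)A,C^{J+1}T)$, where $F_J$ is given by \eqref{eq:gain} with the constants associated with two sets of mass $M$.
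\item Arrange $\bar\mu$ around $Z$.
\end{enumerate}
The set $B_r\setminus(C_r\cup D_r)$ still carries $(0,T)$. The coefficients of $C_r$ and $D_r$ are $O(|A|)$. Since $|\sigma|\le1$, each of these three sets carries $(0,C'|A|)$ when $|A|$ is large, with $C'$ independent of $A$ and $J$. Choose first $J$ so that $C'\le\delta|F_J(1-q)|$, and then $A$ so that $C^{J+1}T\le\delta|F_J(1-q)A|$. Lemma~\ref{lem:test} now applies to $G$ and $B_r$, and its stage ends the round.

\medskip\noindent\emph{Step 3: Equilibria.} After round $R$, give all last letters one common large length. For each $j$, choose a step function $P\to\R^d$ with law $\nu_j$, and use it to assign doors to the lanes of label $j$. Define the groups by the partition generated by these functions and all sets used above. Then (a) holds.

After the round in which its label is tested, all lanes of an individual have the same letters. After round $s$, the lanes $(0,j)$ and $(1,j)$ of a leader in $\Lambda_s$ have the same letters. By Remark~\ref{rem:fifo}, the following facts hold for every profile, wherever the doors are.
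\begin{enumerate}[label=(P\arabic*)]
\item For a leader in $\Lambda_s$ and any $j$, the lane $(1,j)$ is strictly faster than $(0,j)$ if $\sigma\ge s/n$, and strictly slower if $\sigma\le(s-\frac12)/n$.
\item If $\sigma\in I_j$, then, in every group, each lane of label $j$ is strictly faster than each lane of another label.
\end{enumerate}

Consider an equilibrium. We claim that $\sigma\in I_j$ for some $j$. Otherwise, (P1) determines all votes: for some $j$, the leaders voting $1$ are exactly those of $\Lambda_1\cup\dots\cup\Lambda_j$. Then $\sigma=\Sigma(\theta_j)=j/n\in I_j$, a contradiction. Property (b) now follows from (P2).

Conversely, fix $j$. Let everybody choose the label $j$, and let the leaders of $\Lambda_s$ vote $1$ if and only if $s\le j$. Then $\sigma=j/n$, and (P1) and (P2) show that each chosen lane is the only fastest lane of its group. This proves (c).
\end{proof}

\subsection{From itinerary games to mean field games}

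Fix an itinerary game as in Proposition~\ref{prop:itin}, possibly with the points $a_{i,j}$ moved. Let $\Gamma\subset\R^d$ be a finite set containing its doors. We define a compact connected metric graph $(Y,\mathbf d_Y)$. Its vertices are the points of $\Gamma$ and one additional vertex $o_i$ for each group. Each lane $\ell\in\mathcal L_i$ is an edge from $o_i$ to $a_\ell$, made of consecutive segments of lengths $L_{\ell,r}$, which we identify with its letters. We also join the points of $\Gamma$, in some order, by a path of auxiliary edges. Each of these is a single letter of length $1$ with an arbitrary site. We assume in this subsection that
\begin{equation}\label{eq:planar}
d\ge3,\qquad\text{or}\qquad d=2\text{ and }Y\text{ is planar}.
\end{equation}

To \emph{cut} a lane is to remove its open middle third. A \emph{subnetwork} $Y'\subset Y$ is obtained by cutting some lanes, possibly none, while leaving at least one lane of each group uncut. Subnetworks are connected, and there are finitely many of them.

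\begin{lemma}\label{lem:geom}
For every integer $N\ge1$ there are $\lambda_N\ge N$, $\rho_N\in(0,1/N]$, and a piecewise linear embedding $\iota_N\colon Y\to\R^d$, which fixes $\Gamma$ and multiplies lengths by $\lambda_N$, with the following properties. Let $X_N(Y')$ be the closed $\rho_N$-neighborhood of $\iota_N(Y')$, and let $X_N=X_N(Y)$. Let $\pi_N\colon X_N\to Y$ be a Borel map such that $\iota_N(\pi_N(x))$ is a point of $\iota_N(Y)$ nearest to $x$.
\begin{enumerate}
\item For every subnetwork $Y'$, the set $X_N(Y')$ is a room. The balls $O_{i,N}=B(\iota_N(o_i),\rho_N)$ are disjoint and do not meet $\Gamma$.
\item If $\pi_N(x)$ lies in a letter with site $w$, at distance at least $1/N$ from its ends, then $|x-w|\le2/N$.
\item If $x$ and $x'$ are joined in $X_N$ by a curve of length $L$, then
\[
\mathbf d_Y(\pi_N(x),\pi_N(x'))\le L/\lambda_N+1/N.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
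By \eqref{eq:planar}, $Y$ has a piecewise linear embedding in $\R^d$. Since $d\ge2$, any finite list of distinct points can be sent to any other such list of the same size by a piecewise linear homeomorphism of $\R^d$. We may thus assume that the embedding fixes $\Gamma$ and that each letter passes within $1/(2N)$ of its site. For each letter, choose a small ball, within $1/N$ of its site, which meets the embedded graph only in a diameter belonging to that letter. Take these balls disjoint.

Let $L_*$ be the total length of the embedded graph, and take $\lambda_N\ge N\max(1,L_*)$ so large that every letter $(w,L)$ has $\lambda_NL>L_*$. Replace each diameter by a simple polygonal arc in its ball, with the same ends, so that the image of the letter $(w,L)$ has length $\lambda_NL$. Parametrizing proportionally to arc length defines $\iota_N$. The part of a letter mapped outside its ball lies within $L_*/\lambda_N\le1/N$ of its ends, which gives (b).

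The other properties hold once $\rho_N$ is small, $\iota_N$ being fixed. The set $\iota_N(Y')$ is a connected finite union of segments. For small $\rho_N$, segments whose $2\rho_N$-neighborhoods have a common point have a common point themselves. Hence $X_N(Y')$ coincides locally with a finite union of convex bodies containing a common ball. Such a union is star-shaped with respect to that ball, so it has Lipschitz boundary. This gives (a).

Suppose that (c) fails for arbitrarily small $\rho_N$. The offending curves have length at most $\lambda_N\operatorname{diam}Y$. By the Arzel\`a--Ascoli theorem and the lower semicontinuity of length, we obtain a curve in $\iota_N(Y)$, of some length $L$, whose ends have preimages at distance at least $L/\lambda_N+1/N$. This is impossible, since $\iota_N$ multiplies lengths by $\lambda_N$.
\end{proof}

Fix an exit cost $g$ on $\Gamma$ compatible with $K$. For $N$ in an infinite set of integers, consider speed laws $K_N$ and measures $m_{0,N}\in\PP(X_N)$ such that
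\begin{equation}\label{eq:close}
\sup|K_N-K|\le1/N,\qquad m_{0,N}(O_{i,N})>\alpha_i-1/N\quad\text{for all }i\in I.
\end{equation}
For large $N$, the cost $g$ is compatible with $K_N$. Let $Q_N\in\PP(\mathcal C_{X_N})$ have initial distribution $m_{0,N}$, and put $m^N_t={e_t}_\#Q_N$. We call a curve \emph{$Y'$-optimal} if it is an optimal trajectory in the room $X_N(Y')$ for the speed $K_N(m^N_t,\cdot)$. After extraction, we may assume that, for every site $w$,
\begin{equation}\label{eq:weak}
\bigl(t\mapsto K_N(m^N_{\lambda_Nt},w)\bigr)\overset{*}{\rightharpoonup}f(\cdot,w)\quad\text{in }L^\infty(\R_+),
\end{equation}
where $K_{\min}\le f\le K_{\max}$. For this $f$, define $t_{\ell,r}$ and $\tau_\ell$ by \eqref{eq:events}. Let $\xi_\ell\colon\R_+\to Y$ run along $\ell$, with speed $f(t,w)$ in each letter of site $w$, and then stay at $a_\ell$.

\begin{lemma}\label{lem:limit}
In this situation, let $Y'$ be any subnetwork, and let $\mathcal L_i^*$ be the set of uncut lanes of group $i$ for which $\tau_\ell$ is least.
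\begin{enumerate}
\item For every $\varepsilon>0$ and all large $N$, the following holds. For each $Y'$-optimal curve $\gamma$ starting in $O_{i,N}$, there is $\ell\in\mathcal L_i^*$ such that $\gamma$ ends at $a_\ell$,
\[
\tau(\gamma)\le\lambda_N(\tau_\ell+\varepsilon),\qquad\text{and}\qquad\sup_{t\ge0}\mathbf d_Y\bigl(\pi_N(\gamma(\lambda_Nt)),\xi_\ell(t)\bigr)\le\varepsilon.
\]
\item Suppose that $Q_N$-almost every curve starting in $\bigcup_iO_{i,N}$ is $Y'$-optimal. Then there is a profile, concentrated on $\bigcup_i\mathcal L_i^*$, whose exit times in the itinerary game are the numbers $\tau_\ell$, for all lanes $\ell$, cut or not.
\end{enumerate}
\end{lemma}

\begin{proof}
By (H2), \eqref{eq:close}, and Lemma~\ref{lem:geom}(b),
\begin{equation}\label{eq:freeze}
K_N(\mu,x)-K_N(\mu,w)\longrightarrow0
\end{equation}
uniformly in $\mu$ and in $x$, as long as $\pi_N(x)$ stays in a compact part of the interior of a letter with site $w$.

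To prove (a), let $\gamma_N$ be $Y'$-optimal and start in $O_{i,N}$, for $N$ in any subsequence. It suffices to obtain the conclusion along a further subsequence. Given an uncut lane $\ell\in\mathcal L_i$, consider the competitor which goes straight to $\iota_N(o_i)$ and then follows $\iota_N(\ell)$, always at maximal speed. With time divided by $\lambda_N$, the duration of the first part tends to $0$. The position on $\ell$ then increases at a rate bounded above and below by positive constants. By \eqref{eq:weak} and \eqref{eq:freeze}, any limit of these motions has speed $f(t,w)$ inside each letter of site $w$, and is therefore $\xi_\ell$. The rescaled arrival time thus tends to $\tau_\ell$. Since $g$ is bounded, we get
\begin{equation}\label{eq:upper}
\limsup_N\tau(\gamma_N)/\lambda_N\le\tau^*,
\end{equation}
where $\tau^*$ is the common exit time of the lanes of $\mathcal L_i^*$.

By Lemma~\ref{lem:geom}(c), the maps $t\mapsto\pi_N(\gamma_N(\lambda_Nt))$ are uniformly Lipschitz up to an additive error $1/N$, and their distance to $Y'$ tends to $0$. By \eqref{eq:upper}, they are constant after a bounded time. A subsequence therefore converges uniformly to a Lipschitz curve $\xi$ in $Y'$, which starts at $o_i$ and stays at a point of $\Gamma$ from time $\tau^*$ on. Lemma~\ref{lem:geom}(c), \eqref{eq:weak}, and \eqref{eq:freeze} show that the speed of $\xi$ is at most $f(t,w)$ inside each letter of site $w$.

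Let $\ell$ be the lane through which $\xi$ first reaches $\Gamma$. It is an uncut lane of group $i$. Let $s_0=0$, and let $s_r$ be the first time at which $\xi$ reaches the end of the $r$-th letter of $\ell$. If $s'\ge s_{r-1}$ is the last time before $s_r$ at which $\xi$ is at the beginning of this letter, then
\[
L_{\ell,r}\le\int_{s'}^{s_r}f(t,w_{\ell,r})\diff t.
\]
By induction, $s_r\ge t_{\ell,r}$, with equality only if $\xi=\xi_\ell$ on $[0,s_r]$. On the other hand, $s_{r_\ell}\le\tau^*\le\tau_\ell$. Hence $\ell\in\mathcal L_i^*$ and $\xi=\xi_\ell$. Since $\Gamma$ is finite and is fixed by $\pi_N$, the curve $\gamma_N$ ends at $a_\ell$ for large $N$. This proves (a).

For (b), note that the curves $\xi_\ell$ are distinct. For small $\varepsilon$ and large $N$, part (a) thus attaches a unique lane to $Q_N$-almost every curve starting in $\bigcup_iO_{i,N}$. Let $p_{\ell,N}$ be the mass attached to $\ell$. Along a subsequence, $p_{\ell,N}\to p_\ell$, and $p$ is a profile by \eqref{eq:close}. If $t$ is not an event time, then (a) and Lemma~\ref{lem:geom}(b) give
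\[
m^N_{\lambda_Nt}\longrightarrow\sum_\ell p_\ell\delta_{w_\ell(t)}.
\]
By (H1) and dominated convergence, the limit $f$ in \eqref{eq:weak} satisfies \eqref{eq:field}. So the times $t_{\ell,r}$ are the event times of the motion associated with $p$.
\end{proof}

We say that an equilibrium in $X_N$ has \emph{type $j$} if, for every $i$, all optimal trajectories starting in $O_{i,N}$ end at $a_{i,j}$.

\begin{proposition}\label{prop:real}
Assume \eqref{eq:planar}, and let $N$ be large enough. For every speed law $K_N$ and every $m_{0,N}\in\PP(X_N)$ satisfying \eqref{eq:close}, each equilibrium of $\MFG(X_N,\Gamma,K_N,g,m_{0,N})$ has a type, and there are equilibria of each type $j\in\{0,\dots,n\}$.
\end{proposition}

\begin{proof}
Suppose that, for infinitely many $N$, some data satisfying \eqref{eq:close} have an equilibrium $Q_N$ without a type. Apply Lemma~\ref{lem:limit} with $Y'=Y$. The profile in (b) is an equilibrium of the itinerary game, so all its fastest lanes have one label $j$. By (a), $Q_N$ has type $j$ for large $N$ in the extracted sequence, a contradiction.

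Suppose next that, for some $j$ and infinitely many $N$, some data satisfying \eqref{eq:close} have no equilibrium of type $j$. Take a strict equilibrium of the itinerary game with label $j$. Let $\ell_i$ be the lane used by group $i$, and let $Y'$ be obtained by cutting all other lanes. We first confine to $X_N(Y')$ the agents who start in the balls $O_{i,N}$. To do so, consider the compact quasiconvex set
\[
\widetilde X=\bigl(X_N(Y')\times\{0\}\bigr)\cup\bigl(X_N\times\{1\}\bigr)\cup\bigl(\Gamma\times[0,1]\bigr)\subset\R^{d+1},
\]
with target $\Gamma\times[0,1]$. If $\Pi$ is the projection onto $\R^d$, use the speed law $K_N(\Pi_\#\mu,\Pi x)$ and the exit cost $g\circ\Pi$. Place the restriction of $m_{0,N}$ to $\bigcup_iO_{i,N}$ at height $0$ and the rest of $m_{0,N}$ at height $1$. This game has an equilibrium by Proposition~\ref{prop:exist}, and a curve cannot change height before meeting the target. Projecting, we obtain $Q_N\in\PP(\mathcal C_{X_N})$ with initial distribution $m_{0,N}$, such that almost every curve starting in $\bigcup_iO_{i,N}$ is $Y'$-optimal and almost every other curve is $Y$-optimal.

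By Lemma~\ref{lem:limit}(b) for $Y'$, the numbers $\tau_\ell$ are the exit times of the chosen strict equilibrium. Hence $\ell_i$ is the only fastest lane of group $i$ in the whole of $Y$. Now apply Lemma~\ref{lem:limit}(a) to the same sequence and to the subnetwork $Y$. For large $N$, every $Y$-optimal curve starting in $O_{i,N}$ ends at $a_{i,j}$, and its image by $\pi_N$ is so close to $\ell_i$ that it lies in $Y'$. Such a curve stays in $X_N(Y')$. The optimal costs from $O_{i,N}$ are therefore the same in $X_N$ and in $X_N(Y')$. Thus $Q_N$ is an equilibrium in $X_N$ of type $j$, a contradiction.
\end{proof}

\section{Main results}\label{sec:main}

\subsection{Prescribing the limit distributions}

\begin{theorem}\label{thm:main}
Let $K$ be a nonseparable speed law on $\R^d$, let $\Gamma\subset\R^d$ be nonempty and finite, and let $g$ be an exit cost compatible with $K$, for instance $g=0$. Assume that $d\ge3$, or that $d=2$ and $\Gamma$ has two points. For every nonempty finite set $\mathcal F\subset\PP(\Gamma)$ and every $\varepsilon>0$, there are a room $X\supset\Gamma$ and a measure $m_0\in\PP(X)$ with a $\mathcal C^\infty$ density such that the following hold.
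\begin{enumerate}
\item All equilibria of $\MFG(X,\Gamma,K,g,m_0)$ are tie-free, and $\Lim(m_0)=\mathcal F$.
\item For every $m_0'$ in a neighborhood of $m_0$ in $\PP(X)$ and every speed law $K'$ with $\sup|K'-K|$ small enough, the set of limit distributions of $\MFG(X,\Gamma,K',g,m_0')$ is within Hausdorff distance $\varepsilon$ of $\mathcal F$, in total variation.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\mathcal F=\{\nu_0,\dots,\nu_n\}$ with $n\ge1$, allowing repetitions, and take the itinerary game of Proposition~\ref{prop:itin}. Its doors belong to $\Gamma$. If $\Gamma$ has two points, then $Y$ is planar: up to multiple edges, it is a subgraph of the graph formed by an edge between these points and paths of two edges joining them. Hence \eqref{eq:planar} holds.

Take $N$ as in Proposition~\ref{prop:real} and $X=X_N$. Let $m_0$ have a smooth density with mass $\alpha_i$ in each ball $O_{i,N}$. An equilibrium of type $j$ is then tie-free, and its limit is $\sum_i\alpha_i\delta_{a_{i,j}}=\nu_j$. Proposition~\ref{prop:real} gives (a).

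Since the balls are open, the second condition in \eqref{eq:close} defines a neighborhood of $m_0$. For data satisfying \eqref{eq:close}, the limit of an equilibrium of type $j$ is at least $\sum_i(\alpha_i-1/N)\delta_{a_{i,j}}$. It is therefore within $\varepsilon$ of $\nu_j$ if $N$ was chosen large enough, and (b) follows from Proposition~\ref{prop:real}.
\end{proof}

\begin{remark}
By Remark~\ref{rem:nonsep}, the theorem covers the laws \eqref{eq:conv} considered there as soon as they depend on $\mu$. This includes those for which $\eta$ vanishes near $\Gamma$. The phenomenon is thus not caused by the accumulation of agents at the exits discussed in \cite[Remark~3.7]{M}.
\end{remark}

By \cite[Corollary~5.12]{M}, $\Lim(m_0)$ is always nonempty and compact. Up to an arbitrarily small error, there is no other restriction, even in the plane.

\begin{corollary}\label{cor:dense}
Let $d\ge2$ and let $K$ be a nonseparable speed law. For every nonempty compact set $\mathcal F\subset\PP(\R^d)$ and every $\varepsilon>0$, there are a room $X$, a finite set $\Gamma\subset X$, and a smooth density $m_0$ such that, for $g=0$, the Hausdorff distance between $\Lim(m_0)$ and $\mathcal F$ in the L\'evy--Prokhorov metric is less than $\varepsilon$.
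\end{corollary}

\begin{proof}
Approximate $\mathcal F$ within $\varepsilon/2$ by a finite set of finitely supported measures, and apply Proposition~\ref{prop:itin}. Move the doors $a_{i,j}$ by less than $\varepsilon/4$ so that they are all distinct, and let $\Gamma$ be the set they form. Join them in lexicographic order. Then $Y$ is planar, as one sees by drawing the doors on a line and each $o_i$ above its own doors. We conclude as in the proof of Theorem~\ref{thm:main}(a).
\end{proof}

\subsection{Characterization of the speed laws with uniqueness}

\begin{theorem}\label{thm:dich}
Let $d\ge2$ and let $K$ be a speed law on $\R^d$. Consider the games $\MFG(X,\Gamma,K,0,m_0)$, where $X$ is a room, $\Gamma\subset X$ is nonempty and closed, and $m_0\in\PP(X)$. The following statements are equivalent.
\begin{enumerate}
\item $K$ is separable.
\item $\Lim(m_0)$ is convex in all these games.
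\item $\Lim(m_0)$ is connected in all these games.
\item $\Lim(m_0)$ is a singleton in each of these games whose equilibria are all tie-free.
\end{enumerate}
The equivalence remains true if one only considers targets with two points and smooth initial densities.
\end{theorem}

\begin{proof}
Suppose that $K(\mu,x)=K_1(\mu)K_2(x)$, with positive factors. Then $K_1$ is continuous and bounded above and away from zero, and $K_2$ is a speed law independent of $\mu$. Given $Q\in\PP(\mathcal C_X)$, let $\phi(t)=\int_0^tK_1({e_s}_\#Q)\diff s$. A curve $\gamma$ is admissible for $K$ and $Q$ if and only if $\gamma\circ\phi^{-1}$ is admissible for $K_2$. Their exit times correspond through the increasing map $\phi$. Hence this change of time preserves optimality and endpoints, and it sends equilibria for $K$ to equilibria for $K_2$. Every equilibrium $\widetilde Q$ for $K_2$ is obtained in this way, by defining $\phi^{-1}(t)=\int_0^tK_1({e_s}_\#\widetilde Q)^{-1}\diff s$.

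Thus $\Lim(m_0)$ is the same for $K$ and for $K_2$. The equilibria for $K_2$ are the measures with initial distribution $m_0$ concentrated on a fixed set of curves, so they form a convex set. This gives (b). If one equilibrium is tie-free, then almost every starting point has a single optimal exit for $K_2$, which determines the limit distribution. This gives (d). Clearly, (b) implies (c).

If $K$ is not separable, Theorem~\ref{thm:main} with $\Gamma=\{a,b\}$ and $\mathcal F=\{\delta_a,\delta_b\}$ contradicts both (c) and (d).
\end{proof}

\subsection{Non-uniqueness without walls}

Our last result is independent of Section~\ref{sec:prelim}. It concerns a smaller class of laws, but it holds in the whole space.

\begin{proposition}\label{prop:free}
Let $d\ge1$ and $K(\mu,x)=\kappa((\chi*\mu)(x))$, where $\kappa>0$ is Lipschitz and $\chi\ge0$ is even, bounded, Lipschitz, and of class $\mathcal C^1$. Let $x_1,x_2$ satisfy $\nabla\chi(x_1-x_2)\ne0$. Suppose that $\kappa$ has left and right derivatives $\kappa'_-,\kappa'_+$ at $\rho=\frac12(\chi(0)+\chi(x_1-x_2))$, and that one of the following holds:
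\begin{enumerate}
\item $\kappa_-'=\kappa_+'<0$;
\item $\kappa_-'<\kappa_+'$.
\end{enumerate}
Then there are a set $\Gamma$ of four points, a compatible exit cost $g$, and a smooth compactly supported density $m_0$ such that $\MFG(\R^d,\Gamma,K,g,m_0)$ has two tie-free equilibria whose limits have disjoint supports. In case \textup{(a)}, $g$ and its Lipschitz constant can be taken arbitrarily small. In case \textup{(b)}, one can take $g=0$.
\end{proposition}

\begin{proof}
Set $v=\kappa(\rho)$ and $c_\pm=-\frac12\kappa'_\pm|\nabla\chi(x_1-x_2)|$. Let $\psi(r)=c_+r$ for $r\ge0$ and $\psi(r)=c_-r$ for $r\le0$. Let $u_1=-u_2$ be the unit vector in the direction of $\nabla\chi(x_1-x_2)$. For a small $\delta>0$, put $r_+=\delta$. In case (a), put $r_-=(1+h)\delta$, with $h>0$ small and fixed. In case (b), put $r_-=\delta+(c_++c_-)\delta^2/(2v)$. The exits are $a_i^\pm=x_i\pm r_\pm u_i$, and $m_0$ has mass $\frac12$ in each ball $B(x_i,\delta^3)$.

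Let $Q^\pm$ be an equilibrium for the target $\{a_1^\pm,a_2^\pm\}$ with zero exit cost. Under either measure, agents stay within $O(\delta)$ of their starting points. The speed is thus $v+O(\delta)$ at distance $O(\delta)$ from $x_1$ or $x_2$. Consider a quickest admissible curve $\gamma$ from a point of $B(x_i,\delta^3)$ to one of the exits $a_i^\pm$, or the segment between these points run at maximal speed. Its duration is $\tau=r_\pm/v+O(\delta^2)$, and
\[
\int_0^\tau|\dot\gamma\mp vu_i|^2\diff t\le(2v^2+O(\delta))\tau-2v(r_\pm-\delta^3)=O(\delta^2).
\]
By the Cauchy--Schwarz inequality, $\gamma(t)=x_i\pm vtu_i+O(\delta^{3/2})$ on $[0,\tau]$.

Consequently, at time $s/v$, the agents who started near $x_i$ are at $x_i+b(s)u_i+o(\delta)$. Here $b$ is $b^+(s)=\min(s,r_+)$ under $Q^+$, and $b^-(s)=-\min(s,r_-)$ under $Q^-$. Since $\nabla\chi(0)=0$, the speed at time $s/v$ at a point $x_i+ru_i+o(\delta)$, with $r=O(\delta)$, is
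\[
v-\psi(r+b(s))+o(\delta).
\]
The integral of this speed along a quickest curve is at least the distance between its ends, and equality holds for the segment. The least time needed to reach $a_i^\pm$ is therefore
\[
\frac{r_\pm}v+\frac1{v^2}\int_0^{r_\pm}\psi(b(s)\pm s)\diff s+o(\delta^2),
\]
uniformly in the starting point. The time to $a_i^-$ minus the time to $a_i^+$ is thus $\Delta(b)+o(\delta^2)$, where
\[
\Delta(b)=\frac{r_--r_+}v+\frac1{v^2}\int_0^{r_-}\psi(b(s)-s)\diff s-\frac1{v^2}\int_0^{r_+}\psi(b(s)+s)\diff s.
\]

In case (a), $\psi$ is linear with slope $c_+>0$, and
\[
\Delta(b^+)-\Delta(b^-)=\frac{c_+}{v^2}\int_{r_+}^{r_-}(b^+-b^-)\diff s\ge\frac{2c_+h\delta^2}{v^2}.
\]
Set $g(a_i^-)=0$ and $g(a_i^+)=\frac12(\Delta(b^+)+\Delta(b^-))=h\delta/v+O(\delta^2)$. For small $\delta$, this cost is nonnegative and has Lipschitz constant at most $h/v$. In case (b), we have $\Delta(b^\pm)=\pm(c_--c_+)\delta^2/(2v^2)+o(\delta^2)$ with $c_->c_+$, and we set $g=0$.

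In both cases, for small $\delta$, the exit $a_i^\pm$ is strictly the best of the four for agents starting in $B(x_i,\delta^3)$ under $Q^\pm$. Hence $Q^+$ and $Q^-$ are tie-free equilibria of the game with four exits.
\end{proof}

Case (a) applies to every nonconstant $\chi$ as above when $\kappa'<0$ everywhere. Case (b) applies to the truncated linear law $\kappa(\rho)=\max(1-\rho,\kappa_0)$, with $\kappa_0>0$, and a Gaussian kernel such that $\frac12\chi(0)<1-\kappa_0<\chi(0)$.

\begin{remark}
Theorem~\ref{thm:dich} shows that a uniqueness theorem for a nonseparable speed law must involve the geometry or the initial distribution, beyond their smoothness and the absence of ties as required above. Our results do not decide whether tie-free uniqueness holds in a convex room with $g=0$ and a weak, smooth interaction. They also do not cover kernels defined through the geodesic distance of the room, since $K$ then changes with $X$.
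\end{remark}

\end{document}
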